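# A Short Proof for Risk-Sensitive Reward-Free Reinforcement Learning with CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free reinforcement learning (RL) asks for one dataset from which a good policy can be computed for every reward function. For the Conditional Value-at-Risk (CVaR) objective with risk tolerance $\tau$, (Ni et al., 2024) shows that the algorithm CVaR-RF-UCRL is $(\epsilon,\delta)$-PAC and collects $\tilde{\mathcal O}\left(\frac{S^2AH^4}{\epsilon^2\tau^2}\right)$ trajectories. That analysis relies on a budget-augmented MDP, a time-uniform Kullback-Leibler inequality, and a comparison of visit counts with pseudo-counts. This paper gives a short proof that needs none of the three. The algorithm, its threshold and its stopping rule are unchanged, and the only quoted result is the Hoeffding-Azuma inequality. The proof yields an explicit bound and applies to any return in $[0,H]$ that is a function of the whole trajectory.

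## 1. Introduction

In reinforcement learning (RL), data are often gathered before the objective is settled. The reward-free framework of (Jin et al., 2020) models this situation: the agent explores once without rewards and must then plan for any reward function. Building on (Fiechter, 1994), (Kaufmann et al., 2021) analyzes RF-UCRL, which explores greedily with respect to an upper bound on its own estimation error. Other studies sharpen the rate (Ménard et al., 2021; Ridel & Cohen, 2026) or allow function approximation (Wang et al., 2020). All of them concern the expected return.

When rare bad outcomes matter, a common objective is the CVaR of the return (Rockafellar & Uryasev, 2000). Optimal policies may then depend on the history, and the usual response is to add a budget variable to the state (Bäuerle & Ott, 2011). This device underlies regret bounds (Bastani et al., 2022; Wang et al., 2023) and recent generative-model bounds (Chávez & Li, 2026).

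(Ni et al., 2024) joins the two lines of work by adapting RF-UCRL to CVaR. Their main result, Theorem 4.7, is proved by carrying the analysis of (Kaufmann et al., 2021) over to the augmented MDP. This proof, the only one we know of, quotes an optimality theorem and five auxiliary lemmas. We therefore ask:

*Does the guarantee for CVaR-RF-UCRL have a direct and elementary proof?*

We show that it does.

**Contribution:** We prove the theorem for the same algorithm and threshold from the Hoeffding-Azuma inequality alone. The rate is not improved. From (Kaufmann et al., 2021; Ni et al., 2024) we keep the backward induction on the error and the one-step exchange of empirical and true transitions. The other devices are also known and are credited below. What we add is the observation that they suffice, so that the heavier parts of the earlier analysis can be dropped.

**Challenges:** 1). CVaR is not a sum of per-step terms, which is why the earlier proof augments the state. We show instead that the quantity monitored by the algorithm bounds the estimation error of *every* $[0,H]$-valued function of the trajectory, under *every* history-dependent policy. The CVaR guarantee then follows from the definition. Comparing models through their trajectories goes back to (Kearns & Singh, 2002) and appears for history-dependent policies in (Chatterji et al., 2021; Kwon et al., 2021). For the stability of CVaR under a change of distribution, see (Huang et al., 2022).

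2). The confidence bounds must hold at all sample sizes. The earlier proof obtains this from the Kullback-Leibler inequality of (Jonsson et al., 2020). We observe that the prescribed bonus is large enough for a plain union bound over sample sizes and subsets of states, as in (Weissman et al., 2003; Auer et al., 2008).

3). The stopping time must be bounded. The earlier proof averages over occupancy measures. This introduces pseudo-counts, which must then be compared with the true counts using an inequality of (Dann et al., 2017). We telescope along the observed trajectories, as in (Azar et al., 2017; Wang et al., 2020), so that only true counts occur.

**Outline:** Section 2 fixes the setting and Section 3 states the problem. Section 4 recalls the algorithm and presents the theorem. Section 5 concludes, and Appendix A contains the three deferred proofs.

## 2. Preliminaries

Consider a tabular MDP with state space $\mathcal S$ of size $S\ge2$, action space $\mathcal A$ of size $A$, horizon $H$, transitions $\mathbb P_h(\cdot|s,a)$, and deterministic rewards $r_h(s,a)\in[0,1]$. For $f:\mathcal S\to\mathbb R$, write $[\mathbb P_hf](s,a)=\sum_{s'}\mathbb P_h(s'|s,a)f(s')$. As in the analysis of (Ni et al., 2024), the initial state $s_1$ is fixed. Section 4.3 treats a random initial state.

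A trajectory is a sequence $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and its return is $R=\sum_{h=1}^Hr_h(s_h,a_h)\in[0,H]$. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each history $x=(s_1,a_1,\dots,s_h)$. This includes policies that track a budget, since the budget is a function of the history. With $\mathbb E^\pi$ denoting expectation under $\pi$, the CVaR at risk tolerance $\tau\in(0,1]$ is

$$\mathrm{CVaR}^\pi_\tau(s_1;r)=\max_{b\in[0,H]}\left\{b-\tau^{-1}\mathbb E^\pi\left[(b-R)^+\right]\right\}.\tag{1}$$

We quote one result.

**Lemma 2.1.** *(Hoeffding, 1963; Azuma, 1967) Let $X_1,\dots,X_m\in[0,c]$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, where $c>0$. For every $u>0$,*

$$\Pr\left(\sum_{i=1}^m\big(\mathbb E[X_i|\mathcal F_{i-1}]-X_i\big)\ge c\sqrt{mu}\right)\le e^{-2u}.$$

**Reward-Free RL:** In the exploration phase, the agent collects trajectories without rewards until a stopping time $t_{\mathrm{stop}}$ and forms empirical transitions $\hat{\mathbb P}$. In the planning phase, it receives $r$ and computes a policy $\hat\pi_r$ from $\hat{\mathbb P}$ and $r$.

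## 3. Problem Statement

Let $\mathrm{CVaR}^\star_\tau=\sup_\pi\mathrm{CVaR}^\pi_\tau$, and let $\widehat{\mathrm{CVaR}}{}^\pi_\tau$ and $\widehat{\mathrm{CVaR}}{}^\star_\tau$ be the corresponding quantities under $\hat{\mathbb P}$. Fix $\delta\in(0,1)$ and $0<\epsilon<3H/\tau$. For larger $\epsilon$, every policy is $\epsilon$-optimal and the algorithm below stops at once.

**Definition 3.1.** An exploration algorithm is $(\epsilon,\delta)$-PAC for CVaR reward-free (CVaR-RF) exploration if, with probability at least $1-\delta$, it stops and

$$\mathrm{CVaR}^\star_\tau(s_1;r)-\mathrm{CVaR}^{\hat\pi_r}_\tau(s_1;r)\le\epsilon\quad\text{for all reward functions } r.$$

Our task is to establish this property for CVaR-RF-UCRL and to bound $t_{\mathrm{stop}}$ on the same event.

## 4. Main Results

We first treat the exploration phase, which contains the theorem. We then discuss the planner and two extensions.

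**Notation:** Let $n_h^t(s,a)$ be the number of visits to $(s,a)$ at step $h$ during the first $t$ episodes. Let $\hat{\mathbb P}^t_h(\cdot|s,a)$ be the empirical distribution of the states that followed these visits, or the uniform distribution if there were none. Expectation under $\pi$ in this model is $\hat{\mathbb E}^{t,\pi}$. The threshold of (Ni et al., 2024), with its argument $\delta$ suppressed, is

$$\beta(n)=\log\frac{2SAH}{\delta}+(S-1)\log\left(e\Big(1+\frac n{S-1}\Big)\right).\tag{2}$$

It is increasing in $n$ and at least $1$. The associated bonus is

$$B(0)=H,\qquad B(n)=H\min\left\{1,\sqrt{2\beta(n)/n}\right\}\quad(n\ge1).$$

### 4.1. Exploration Phase

As in the original theorem, the planner must approximately solve the empirical problem.

**Assumption 4.1.** For every $r$, $\ \widehat{\mathrm{CVaR}}{}^\star_\tau(s_1;r)-\widehat{\mathrm{CVaR}}{}^{\hat\pi_r}_\tau(s_1;r)\le\epsilon/3$.

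(Ni et al., 2024) assumes the tolerance $\epsilon\tau/3$, which implies ours.

**Definition 4.2.** Set $U^t_{H+1}=0$ and, for $h=H,\dots,1$,

$$E^t_h(s,a)=\min\left\{H,\ B(n^t_h(s,a))+[\hat{\mathbb P}^t_hU^t_{h+1}](s,a)\right\},\qquad U^t_h(s)=\max_aE^t_h(s,a).\tag{3}$$

This is recursion (8) of (Ni et al., 2024). Capping the bonus at $H$ has no effect, because of the outer minimum. CVaR-RF-UCRL consists of two rules.

- **Sampling rule:** at step $h$ of episode $t+1$, play an action maximizing $E^t_h(s_h,\cdot)$.
- **Stopping rule:** stop at $t_{\mathrm{stop}}=\inf\{t\ge0:U^t_1(s_1)\le\epsilon\tau/3\}$ and set $\hat{\mathbb P}=\hat{\mathbb P}^{t_{\mathrm{stop}}}$.

For the analysis, we let the sampling rule continue after $t_{\mathrm{stop}}$, so that all quantities are defined for every $t$. The first lemma says that the bonus covers the error of one transition.

**Lemma 4.3.** *Let $\mathcal E$ be the event that, for all $t,h,s,a$ and all $f:\mathcal S\to[0,H]$,*

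$$\left|[\mathbb P_hf](s,a)-[\hat{\mathbb P}^t_hf](s,a)\right|\le B(n^t_h(s,a)).\tag{4}$$

*Then $\Pr(\mathcal E)\ge1-\delta/2$.*

*Proof.* See Appendix A.1. □

The second lemma says that $U_1^t(s_1)$ covers the error of a whole trajectory. It involves no rewards or budgets.

**Lemma 4.4.** *On $\mathcal E$, for every $t$, every policy $\pi$, and every function $F$ from trajectories to $[0,H]$,*

$$\left|\mathbb E^\pi[F]-\hat{\mathbb E}^{t,\pi}[F]\right|\le U^t_1(s_1).$$

*Proof.* See Appendix A.2. □

**Lemma 4.5.** *(Correctness) On $\mathcal E\cap\{t_{\mathrm{stop}}<\infty\}$, the inequality in Definition 3.1 holds for all $r$.*

*Proof.* Apply Lemma 4.4 with $t=t_{\mathrm{stop}}$ and $F=(b-R)^+$. For every $\pi$, $r$ and $b$, the expression in braces in (1) changes by at most $\epsilon/3$ when $\mathbb P$ is replaced by $\hat{\mathbb P}$. The same is then true of its supremum over $b$, and of its supremum over $b$ and $\pi$. With Assumption 4.1,

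$$\mathrm{CVaR}^\star_\tau\le\widehat{\mathrm{CVaR}}{}^\star_\tau+\frac\epsilon3\le\widehat{\mathrm{CVaR}}{}^{\hat\pi_r}_\tau+\frac{2\epsilon}3\le\mathrm{CVaR}^{\hat\pi_r}_\tau+\epsilon.\tag{5}$$

This proves the lemma. □

We can now state Theorem 4.7 of (Ni et al., 2024), with explicit constants.

**Theorem 4.6.** *(Sample Complexity) Let*

$$K=\frac{729\,SAH^4}{\epsilon^2\tau^2},\qquad N=2K\left(\log\frac{2SAH}\delta+(S-1)\log(2K)\right)+S.$$

*Under Assumption 4.1, CVaR-RF-UCRL with threshold (2) is $(\epsilon,\delta)$-PAC for CVaR-RF exploration. On the same event of probability at least $1-\delta$,*

$$t_{\mathrm{stop}}\le N=\tilde{\mathcal O}\left(\frac{S^2AH^4}{\epsilon^2\tau^2}\right).$$

*Proof.* See Appendix A.3. □

Table 1 lists the results quoted in the original proof and what becomes of each.

| Quoted in (Ni et al., 2024) | In this paper |
|---|---|
| Optimality and equivalence of augmented policies (Theorem 3.1, Lemma D.3) | Not needed |
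| Time-uniform Kullback-Leibler concentration (Lemma D.4) | Lemma 2.1 and a union bound |
| Time-uniform concentration of all visit counts (Lemma D.4) | Lemma 2.1 at a single fixed time |
| Passage from counts to pseudo-counts (Lemma D.5) | Not needed |
| Summation over real-valued increments (Lemma D.6) | $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ |
| Inversion of a logarithmic inequality (Lemma D.7) | $\log(ey)\le y$ |

*Table 1.* Ingredients of the two proofs.

### 4.2. Planning Phase

A policy satisfying Assumption 4.1 exists by the definition of the supremum. To compute one efficiently, one can run value iteration with a discretized budget, such as CVaR-VI-DISC (Ni et al., 2024). State augmentation thus remains useful for computation, although the statistical guarantee does not need it.

The argument for (5) also works when both suprema are restricted to any class of policies, in particular to the budget-tracking policies of (Ni et al., 2024). Their formulation is therefore covered without an optimality theorem for that class.

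### 4.3. Adaptability to Other Objectives and Initial States

The proof of Lemma 4.5 uses only that $R$ is a function of the trajectory with values in $[0,H]$. At a risk tolerance $\tau'$, it gives the estimation error $\epsilon\tau/(3\tau')$. Hence one dataset serves all such returns, additive or not, and all $\tau'\ge\tau$, given an $\epsilon/3$-optimal planner for each.

For a random initial state $s_1\sim\mu$, (Ni et al., 2024) averages the CVaR gap over $s_1$ and prepends a zero-reward state $s_0$ whose transitions follow $\mu$. Lemma 4.4 covers this criterion as well.

**Proposition 4.7.** *Run CVaR-RF-UCRL on this enlarged MDP, and let Assumption 4.1 hold for each $s_1$. Then Theorem 4.6 holds for the gap $\mathbb E_{s_1\sim\mu}[\mathrm{CVaR}^\star_\tau(s_1;r)-\mathrm{CVaR}^{\hat\pi_r}_\tau(s_1;r)]$, with $S+1$ and $H+1$ in place of $S$ and $H$.*

*Proof.* Consider policies that begin with one fixed action at $s_0$, and let $J(\pi)=\mathbb E_{s_1\sim\mu}[\mathrm{CVaR}^\pi_\tau(s_1;r)]$. By (1),

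$$J(\pi)=\max_{b}\mathbb E^\pi[G_b],\qquad G_b=b(s_1)-\tau^{-1}(b(s_1)-R)^+,$$

where $b$ ranges over functions from states to $[0,H]$. Define $\hat J$ in the same way in the empirical model. Since $\tau(H-G_b)\in[0,H]$, Lemma 4.4 gives $|J-\hat J|\le\epsilon/3$ on $\mathcal E$ at the stopping time. Policies observe $s_1$, so the supremum over $\pi$ commutes with the average over $s_1$ in both models. Thus (5) holds for $J$ and $\hat J$. The bound on $t_{\mathrm{stop}}$ is that of Theorem 4.6 for the enlarged MDP. □

## 5. Conclusion

We have proved the PAC guarantee and the sample complexity bound of CVaR-RF-UCRL by a union bound, a backward induction and a telescoping sum. The proof shows that the stopping rule certifies the entire trajectory distribution of every policy. Risk sensitivity enters only through the factor $\tau^{-1}$ in (1).

## A. Proofs for the Exploration Phase

### A.1. Proof of Lemma 4.3

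Independently for each $(h,s,a)$, draw in advance an i.i.d. sequence from $p=\mathbb P_h(\cdot|s,a)$, and use its $j$-th term as the next state at the $j$-th visit. This does not change the law of the run. Let $q_n$ be the empirical distribution of the first $n$ terms, so that $\hat{\mathbb P}^t_h(\cdot|s,a)=q_n$ whenever $n^t_h(s,a)=n\ge1$.

For fixed $n\ge1$ and $C\subseteq\mathcal S$, Lemma 2.1 applied to indicators gives

$$p(C)-q_n(C)\le\sqrt{2\beta(n)/n}\tag{6}$$

except with probability $e^{-4\beta(n)}$. By (2) and Bernoulli's inequality, $e^{\beta(n)}\ge2^S(n+1)SAH/\delta$. Hence the probability that (6) fails for some $h,s,a,C,n$ is at most

$$SAH\,2^S\sum_{n\ge1}e^{-4\beta(n)}\le\delta\sum_{n\ge1}(n+1)^{-4}\le\delta/2.$$

Suppose (6) never fails, and take $C=\{s':p(s')>q_n(s')\}$. The positive and negative parts of $p-q_n$ both have mass $p(C)-q_n(C)$. For $n\ge1$, the left side of (4) is therefore at most $H\sqrt{2\beta(n)/n}$. It is also at most $H$ for every $n\ge0$, so (4) holds. □

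### A.2. Proof of Lemma 4.4

Fix $t$, $\pi$ and $F$. For a history $x$ ending in state $s$ at step $h$, let $f_h(x)$ be the expected value of $F$ when $x$ is continued using $\pi$ and $\mathbb P$. Define $\hat f_h(x)$ in the same way using $\hat{\mathbb P}^t$. We show by backward induction that

$$|f_h(x)-\hat f_h(x)|\le U^t_h(s).$$

At step $H+1$, both functions equal $F$. For $h\le H$, fix an action $a$ and put $g(s')=f_{h+1}(x,a,s')$ and $\hat g(s')=\hat f_{h+1}(x,a,s')$. Both take values in $[0,H]$. By (4) and the induction hypothesis, with all terms evaluated at $(s,a)$,

$$|\mathbb P_hg-\hat{\mathbb P}^t_h\hat g|\le|\mathbb P_hg-\hat{\mathbb P}^t_hg|+\hat{\mathbb P}^t_h|g-\hat g|\le B(n^t_h)+\hat{\mathbb P}^t_hU^t_{h+1}.$$

The left side is also at most $H$, so by (3) it is at most $E^t_h(s,a)\le U^t_h(s)$. Averaging over $a\sim\pi(\cdot|x)$ completes the induction. The case $h=1$ is the lemma. □

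### A.3. Proof of Theorem 4.6

Let $T=\lfloor N\rfloor\ge1$. We bound the sum of $U^t_1(s_1)$ over $0\le t<T$ and deduce that one of its terms triggers the stopping rule.

Let $(s_h,a_h,s_{h+1})$ be the transition at step $h$ of episode $t+1$, and put

$$n_{t,h}=n^t_h(s_h,a_h),\qquad\Delta_{t,h}=[\mathbb P_hU^t_{h+1}](s_h,a_h)-U^t_{h+1}(s_{h+1}).$$

The action $a_h$ is greedy and $U^t_{h+1}$ takes values in $[0,H]$. On $\mathcal E$, (3) and (4) therefore give

$$U^t_h(s_h)\le B(n_{t,h})+[\hat{\mathbb P}^t_hU^t_{h+1}](s_h,a_h)\le2B(n_{t,h})+\Delta_{t,h}+U^t_{h+1}(s_{h+1}).$$

Telescoping in $h$ and summing over $t$, we obtain

$$\sum_{t<T}U^t_1(s_1)\le2\sum_{t<T}\sum_{h=1}^HB(n_{t,h})+\sum_{t<T}\sum_{h=1}^H\Delta_{t,h}.\tag{7}$$

For the first term on the right, note that $B(n)\le2H\sqrt{\beta(T)/(n+1)}$ for $0\le n\le T$. Fix $h$. At successive visits to a given pair $(s,a)$, the count $n_{t,h}$ equals $0,1,2,\dots$. By the Cauchy-Schwarz inequality and $\sum_{s,a}n_h^T(s,a)=T$,

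$$\sum_{t<T}\frac1{\sqrt{n_{t,h}+1}}=\sum_{s,a}\sum_{j=1}^{n^T_h(s,a)}\frac1{\sqrt j}\le2\sum_{s,a}\sqrt{n^T_h(s,a)}\le2\sqrt{SAT}.$$

The first term on the right of (7) is thus at most $8H^2\sqrt{SAT\beta(T)}$.

For the second term, list the $HT$ transitions in chronological order. The function $U^t_{h+1}$ is determined by the first $t$ episodes. Given everything observed up to and including the choice of $a_h$, the variable $U^t_{h+1}(s_{h+1})\in[0,H]$ has mean $[\mathbb P_hU^t_{h+1}](s_h,a_h)$. By Lemma 2.1, applied without conditioning on $\mathcal E$, the event

$$\mathcal E'=\left\{\sum_{t<T}\sum_{h=1}^H\Delta_{t,h}\le H\sqrt{HT\beta(T)}\right\}$$

fails with probability at most $e^{-2\beta(T)}\le\delta/2$. Hence $\Pr(\mathcal E\cap\mathcal E')\ge1-\delta$, and on this event (7) gives

$$\frac1T\sum_{t<T}U^t_1(s_1)\le9H^2\sqrt{\frac{SA\beta(T)}T}=\frac{\epsilon\tau}3\sqrt{\frac{K\beta(T)}T}.\tag{8}$$

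It remains to check that $K\beta(T)\le T$. The inequality $\log(ey)\le y$ with $y=z/(2K)$ reads $\log(ez)\le\log(2K)+z/(2K)$. Taking $z=1+T/(S-1)$ in (2),

$$K\beta(T)\le K\left(\log\frac{2SAH}\delta+(S-1)\log(2K)\right)+\frac{S-1+T}2=\frac{N-1+T}2<T.$$

By (8), on $\mathcal E\cap\mathcal E'$ some $t<T$ satisfies $U^t_1(s_1)\le\epsilon\tau/3$, so $t_{\mathrm{stop}}\le N$. On the same event, Lemma 4.5 shows that $\hat\pi_r$ is $\epsilon$-optimal for every reward function $r$. □
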